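# A randomized derivative-free root-finder with uniformly superlinear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order iterations attain their order only near a simple root, and safeguarding them by bisection guarantees only linear convergence before that stage. We show that randomization removes this limitation for analytic equations. Let $f=pe^g$ on $|z|<4$, where $p\not\equiv0$ is a polynomial of degree at most $d$ with a zero in the closed unit disc, and $g$ is holomorphic with $|g|\le d$. We construct a method that always returns a point within $\varepsilon$ of a zero and uses, in expectation, $O(\log d\,(\log d+\log\log(1/\varepsilon)))$ exact values of $|f|$. Nothing is assumed about the multiplicity or separation of the zeros. Deterministic methods need $\Omega(\min\{d,\log(1/\varepsilon)\})$ evaluations, even for polynomials. For large $d$ and $d\le\log(1/\varepsilon)\le2^d$, our bound is optimal among randomized methods up to a factor $O(\log\log\log(1/\varepsilon))$.

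## 1. INTRODUCTION

Derivative-free methods for $f(x)=0$ are usually ranked by the efficiency index $q^{1/n}$, where $q$ is the order and $n$ is the number of evaluations per cycle. An index greater than one means that accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations, once a good approximation of a simple root is known.

Soleymani [15] constructed derivative-free families of index $7^{1/4}$. He identified the starting point as the weakness of such schemes, and combined them with bisection to obtain global convergence. That combination needs a real sign change, and the moment at which its high order appears depends on $f$. This raises the question studied here. Can a derivative-free method be superlinear *uniformly*, without a good starting point and however the zeros are clustered?

For an integer $d\ge2$, let $\mathcal F_d$ consist of the functions
$$f=pe^g\quad\text{on }|z|<4,$$
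where $p\not\equiv0$ is a polynomial of degree at most $d$ with a zero in $|z|\le1$, and $g$ is holomorphic with $|g|\le d$. Every nonzero function that is holomorphic near $|z|\le4$ and vanishes somewhere in the unit disc belongs to some $\mathcal F_d$. Let $\mathcal P_d\subset\mathcal F_d$ consist of the monic polynomials of degree between $1$ and $d$ with all zeros in the unit disc.

A method is given $d$ and $\varepsilon$, evaluates $f$ at adaptively chosen points, and must return a point within $\varepsilon$ of some zero. Values and arithmetic are exact, and we count evaluations. Logarithms are natural unless a base is shown, and $L=\log(1/\varepsilon)\ge2$.

Our main result is that $O(\log d\,\log(dL))$ evaluations suffice in expectation, for every $f\in\mathcal F_d$. Randomization is essential. On $\mathcal P_d$ with $L=d$, for example, the deterministic cost is $\Theta(d)$, while the randomized cost lies between constant multiples of $\log^2d/\log\log d$ and $\log^2d$.

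Section 2 reviews earlier work. Section 3 constructs and analyses the method. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. LITERATURE REVIEW

Kung and Traub [7] constructed derivative-free methods without memory of order $2^{n-1}$ from $n$ values. Their conjecture that this order is maximal is proved in a recent preprint of Colbrook [5]. Brent, Winograd and Wolfe [4] showed that, even with memory, the order per function value is at most two. These results are local. Globally, Sikorski [13] proved that bisection is worst-case optimal for smooth real functions with a sign change.

For polynomials given by their coefficients, Renegar [12] approximated all zeros with $O(d^3\log d+d^2\log d\log L)$ operations. He alternated subdivision with fast contraction of isolated clusters, as do Becker et al. [2]. Pan and his coauthors [10, 11] developed this approach for black-box polynomials, using root-squaring, root-radius estimates and randomized tests, in order to approximate all zeros in a region.

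For a single zero, Kim, Martens and Sutherland [6] bounded the number of path-lifting steps in terms of the critical values. Their bound becomes infinite at a multiple zero. Louis and Vempala [8] found the largest zero of a real-rooted polynomial with $O(L\log d)$ evaluations. To our knowledge, no earlier method has a worst-case evaluation bound that is polylogarithmic in both $d$ and $L$.

We borrow the alternation of splitting and contraction from [2, 10, 12]. The power map in our starting procedure is Graeffe's device, and our radius search adapts its step in the manner of Abbott [1]. Lemma 3.1 is an elementary relative of the classical minimum modulus theorems. The hexagon iteration below was suggested by Simon's scaling proof of the Schauder estimates [14]. The saving in $d$ comes from finding just *two* separated zeros of a cluster, with $O(\log d)$ evaluations, and following one of them at random.

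## 3. A NOVEL DERIVATIVE-FREE METHOD

Fix $f=pe^g\in\mathcal F_d$ and let $Z$ be the zeros of $p$, counted with multiplicity. Cauchy's estimate gives $|g'|\le d$ on $|z|\le3$. If an evaluation returns $0$, we output that point. We may therefore assume that all computed values are nonzero.

Put $D=d^C$, where $C$ is a sufficiently large absolute constant. Inequalities such as $405d\le D$ are used without comment. Each occurrence of $X$ denotes a fresh random point $e^{s+i\theta}$, with $s$ uniform on $[0,\log D]$ and $\theta$ independent and uniform on $[0,2\pi]$.

**Lemma 3.1.** *Let $Q(x)=\prod_{j=1}^n(1-x/\xi_j)$, where $n\le d$ and $\min|\xi_j|\le1$. Then $\log|Q(X)|\ge1$ with probability at least $3/4$.*

*Proof.* Put $S=\log D$, $s_j=\log|\xi_j|$, $t_j=e^{-|s-s_j|}$, and
$$N(s)=\sum_j(s-s_j)^+,\qquad T(s)=\sum_jt_j .$$
For fixed $s$, the difference $\log|1-X/\xi_j|-(s-s_j)^+$ has mean zero and variance $\sum_{k\ge1}t_j^{2k}/(2k^2)\le t_j^2$. Hence $\log|Q(X)|$ has conditional mean $N$ and standard deviation at most $T$.

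The function $V=2N+T$ is $C^2$, with $V''=T$. On $[0,S]$ we have $N\ge s$, $V\ge1$ and $1\le V'\le2d$. Therefore
$$\int_0^S\sqrt{T/V}\,ds\le\frac12\int_0^S\Big(\frac{V''}{V'}+\frac{V'}V\Big)ds\le\log(1+2dS).$$
Where $T>N/8$, the integrand on the left exceeds $1/5$. So, outside a set of measure at most $2+5\log(1+2dS)$, we have $N\ge2$ and $T\le N/8$. For these $s$, Chebyshev's inequality gives $\log|Q(X)|\ge N/2\ge1$ with probability at least $15/16$. The exceptional set has measure less than $S/8$ when $C$ is large. ∎

### Locating a nearby zero

Call $P$ *admissible* if $P=Qe^G$ on $|x|<2D$, where $Q\not\equiv0$ is a polynomial of degree at most $d$, and $G$ is holomorphic with $|G-G(0)|\le1$. With $\omega=e^{i\pi/3}$, associate with the hexagon $(z,h)$ the numbers
$$H(z,h)=\sum_{j=0}^5\log|P(z+\omega^jh)|-6\log|P(z)|,\qquad\Psi(z,h)=\frac{|H(z,h)|}{|h|^4}.$$
Write $h=(1+\omega)\eta$, so that $|h|=\sqrt3|\eta|$. The *neighbours* of $(z,h)$ are $(z,3\eta)$ and the nineteen hexagons $(z+\lambda\eta,\eta)$ with $\lambda\in\mathbb Z[\omega]$, $|\lambda|\le2$.

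A *trial* starts at $(0,h)$, where $h^6=X$, and rejects if $|H(0,h)|<1/2$. Otherwise it accepts. It then moves repeatedly to a neighbour with the largest $\Psi$, until $\Psi\ge D^{90}$ or $|h|>\sqrt D$. It returns a point $y$ of least $|P|$ among the centre and vertices of the last hexagon.

**Lemma 3.2.** *Let $P$ be admissible.*

*(i) If $Q$ has a zero in $|x|\le1$, a trial accepts with probability at least $3/4$.*

*(ii) A rejecting trial uses seven evaluations. An accepting trial uses $O(\log d)$ evaluations, all in $|x|\le D$, and its output is within $D^{-22}$ of a zero of $Q$.*

*Proof.* For $|z|\le D$ and $|h|\le2\sqrt D$, Cauchy's estimates for $G$ give
$$H(z,h)=\sum_{Q(\xi)=0}\log\Big|1-\frac{h^6}{(z-\xi)^6}\Big|+E,\qquad|E|\le7(|h|/D)^6.\tag{3.1}$$
Part (i) follows from Lemma 3.1, applied to the numbers $\xi^6$.

Let $S_n$ be the sum of the translation operators by $\lambda\eta$ over $\lambda\in\mathbb Z[\omega]$ with $|\lambda|^2=n$. Counting lattice points gives
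$$S_1^2=6+2S_1+2S_3+S_4,\quad S_1S_3=2S_1+2S_4+S_7,\quad S_1S_4=S_1+2S_3+S_7+S_9.$$
Consequently
$$24(S_3-6)=(33+8S_1-S_3+S_4)(S_1-6)-(S_9-6).\tag{3.2}$$
Apply (3.2) to $\log|P|$ at $z$. It expresses $24H(z,h)$ through the neighbours, and the absolute coefficients of the nineteen small ones sum to $93$. If $\Psi'$ is the largest value of $\Psi$ at a neighbour, then $24\cdot9\,\Psi\le(93+81)\Psi'$. Each move thus multiplies $\Psi$ by at least $36/29$.

Initially $\Psi\ge1/D$, so there are $O(\log D)$ moves. Throughout, $|h|\le2\sqrt D$, and each move shifts the centre by at most $2\sqrt D$. All evaluation points therefore lie in $|x|\le D$.

Let $\delta$ be the distance from $y$ to the zeros of $Q$. Comparing the other six points of the last hexagon with $y$, and using $|G'|\le1/D$, we get
$$|H|\le6d\log(1+2|h|/\delta)+1.\tag{3.3}$$
If $|h|>\sqrt D$, then $|H|\ge D$, and (3.3) gives $\delta\le D^{-22}$.

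Otherwise $\Psi\ge D^{90}$. When $\delta<3|h|$, inequality (3.3) gives $|H|\le405d(|h|/\delta)^4$. When $\delta\ge3|h|$, every zero satisfies $|z-\xi|\ge2\delta/3\ge2|h|$, and (3.1) gives $|H|\le3d(|h|/\delta)^4+|E|$. In both cases $\Psi\le405d\,\delta^{-4}+1$, so again $\delta\le D^{-22}$. ∎

A *search* makes up to $\lceil\log D\rceil$ trials and returns the output of the first accepting one. It *misses* if it returns nothing although $Q$ has a zero in $|x|\le1$. Whatever the past, a miss has probability at most $1/D$.

For $|c|\le5/2$ and $0<\rho\le D^{-2}$, the function $f(c+\rho x)$ is admissible. Let $\operatorname{Loc}(c,\rho)$ denote a search on this function, with output $c'=c+\rho y$. Any output satisfies
$$|c'-c|\le\rho D,\qquad\operatorname{dist}(c',Z)\le\rho D^{-22}.\tag{3.4}$$

### Splitting a cluster

A *state* is a pair $(c,r)$ with $0<r\le D^{-7}$. The algorithm will always keep $|c|\le9/4$. The state is *valid* if $\operatorname{dist}(c,Z)\le rD^{-7}$. Its *weight* is the number of zeros in $|z-c|\le rD^6$, and its *annulus* is $rD^{-3}\le|z-c|\le rD^3$.

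We want a zero in the annulus, although far more zeros may lie on either side of it. The Joukowski map sends both sides towards infinity, so we put
$$P(x)=f(c+rw)f(c+r/w),\qquad w+1/w=2D^3x.\tag{3.5}$$
A zero $c+r\alpha$ of $p$ contributes the factor $(w-\alpha)(1/w-\alpha)=1+\alpha^2-2D^3\alpha x$. The exponent $g(c+rw)+g(c+r/w)$ is symmetric in $w$ and $1/w$, hence holomorphic in $x$. Since $|w|^{\pm1}\le5D^4$ for $|x|<2D$, the function $P$ is admissible. A zero of $p$ in the annulus gives a zero of $P$ in $|x|\le1$.

Suppose that a search on (3.5) returns $y$. We then perform a *split*. Let $w_1,w_2$ solve $w+1/w=2D^3y$. Run $\operatorname{Loc}(c+rw_j,rD^{-7})$ for $j=1,2$, and let $c_1$ be any point returned. Let $c_2=\operatorname{Loc}(c,rD^{-7})$. A fair coin chooses the next state from $(c_1,rD^{-12})$ and $(c_2,rD^{-12})$.

**Lemma 3.3.** *If $(c,r)$ is valid and no search misses, both new states exist and are valid. The sum of their weights is at most the weight of $(c,r)$.*

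*Proof.* By Lemma 3.2, some zero $c+r\alpha$ satisfies $|\alpha+1/\alpha-2D^3y|\le2D^{-19}$. Since $|y|\le D$, the moduli of $\alpha,w_1,w_2$ lie between $(3D^4)^{-1}$ and $3D^4$. Hence
$$|\alpha-w_1||\alpha-w_2|=|\alpha|\,|\alpha+1/\alpha-2D^3y|\le D^{-14}.$$
One $w_j$ is thus within $D^{-7}$ of $\alpha$, so $c_1$ exists. The point $c_2$ exists by validity.

By (3.4), both new states are valid, $rD^{-5}\le|c_1-c|\le rD^5$, and $|c_2-c|\le rD^{-6}$. The discs of radius $rD^{-6}$ about $c_1$ and $c_2$ are therefore disjoint and contained in $|z-c|\le rD^6$. ∎

### Contracting a cluster

If the search on (3.5) returns nothing, we perform a *contraction*. Put $u(z)=\log|f(c+rz)|$ and $\varepsilon'=\min\{1,\varepsilon/r\}$. Let $m$ be the integer nearest to $(u(2)-u(1))/\log2$.

**(a) Centre.** Set $a_0=0$, $e_0=D^{-3}$ and $e_{n+1}=e_n^{5/4}$. With $t_n=e_n^{3/4}$, compute
$$a_{n+1}=a_n+\frac{t_n}{2m}\Big[u(a_n-t_n)-u(a_n+t_n)+i\big(u(a_n-it_n)-u(a_n+it_n)\big)\Big].\tag{3.6}$$
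If this step is longer than $2e_n$, take $a_{n+1}=a_n$ instead. Stop at the first $n$ with $e_n\le\varepsilon'$, and put $a=a_n$.

**(b) Termination.** If $\operatorname{Loc}(c+ra,r\varepsilon')$ returns a point, output it and stop.

**(c) Radius.** For $j\ge0$, *test $j$* takes $z=a+D^{-j}/X$ and is positive if
$$u(z)-m\log|z-a|-u(1)\ge1/2.\tag{3.7}$$
Tests with $j<0$ count as negative. Let $J$ be the least integer with $D^{-J}\le\varepsilon'$. Start with $(I,b)=(J,0)$ and repeat the following $32\lceil\log_2(D(J+1))\rceil$ times. Perform test $I-2^b$. If it is positive, replace $(I,b)$ by $(I-2^b,b+1)$. Otherwise replace $b$ by $\max\{b-1,0\}$. Finally put $t=D^{-I}$.

**(d) New state.** Take $(\operatorname{Loc}(c+ra,rtD),\,rt)$.

**Lemma 3.4.** *A contraction uses $O(\log(dL))$ evaluations. Suppose that $(c,r)$ is valid and its annulus contains no zero. Then, with probability at least $1-3/D$, the contraction either stops at (b) or produces a valid state, of no greater weight, whose annulus contains a zero.*

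*Proof.* The evaluation count follows from $\varepsilon'\ge\varepsilon$.

In the variable $z$, let $\alpha_1,\dots,\alpha_M$ be the zeros of modulus less than $D^{-3}$. Then $M\ge1$, and all other zeros have modulus greater than $D^3$. On $|z|\le2$,
$$u(z)=\sum_{l=1}^M\log|z-\alpha_l|+v(z),\qquad|\nabla v|\le D^{-2}.\tag{3.8}$$
It follows that $m=M$ and that $|v(z)-u(1)|\le1/4$ there.

Let $\mu$ be the mean of the $\alpha_l$. Put $\sigma=\max|\alpha_l-\mu|$, $\rho_n=\max|\alpha_l-a_n|$ and $\rho=\max|\alpha_l-a|$. The step restriction in (a) gives $|a|\le3D^{-3}$ and $\rho\le4D^{-3}$. If (b) neither stops nor misses, then $\rho>\varepsilon'$. We assume this from now on.

*The centre.* For $|\beta|\le1/2$,
$$\big|\log|1+\beta|-\log|1-\beta|-2\operatorname{Re}\beta\big|\le|\beta|^3.$$
Together with (3.8), this shows that whenever $\rho_n\le e_n$, the point (3.6) satisfies
$$|a_{n+1}-\mu|\le e_n^3/t_n^2+t_n^2=2e_n^{3/2}\le e_{n+1}/2.$$
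Such a step has length at most $2e_n$, so it is taken.

Since $\rho>\varepsilon'$, there is a first $n\ge1$ with $\rho_n>e_n$. For this $n$ we have $|a_n-\mu|\le e_n/2$, and so $\sigma>e_n/2$. The later steps have total length at most $3e_n$. Hence $|a-\mu|\le7\sigma$ and
$$\operatorname{diam}\{\alpha_l\}\ge\sigma\ge\rho/8.\tag{3.9}$$

*The radius.* The left side of (3.7) is within $1/4$ of $\sum_l\log|1-(\alpha_l-a)D^jX|$. By Lemma 3.1, test $j$ is positive with probability at least $3/4$ if $\rho\ge D^{-j}$. It is always negative if $\rho\le D^{-j-2}$.

Let $j^*$ be the least integer with $D^{-j^*}\le\rho$, so that $1\le j^*\le J$. While $I>j^*$, define
$$\gamma=\lfloor\log_2(I-j^*)\rfloor,\qquad\Phi=3\gamma+|b-\gamma|\ge0.$$
If $b>\gamma$, a positive test gives $I\le j^*$, and a negative test lowers $\Phi$ by one. If $b\le\gamma$, the test is positive with probability at least $3/4$. It then gives $I\le j^*$ or lowers $\Phi$ by at least one; note that $\gamma$ strictly decreases when $b=\gamma$. A negative test raises $\Phi$ by at most one.

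Initially $\Phi\le4\log_2J$. By Hoeffding's inequality, the prescribed number of tests leaves $I>j^*$ with probability at most $1/D$. Otherwise either $I=j^*$, or $I<j^*$ and test $I$ was positive. In both cases
$$tD^{-2}<\rho<tD.\tag{3.10}$$

*The new state.* By (3.10), $t\le4/D$. Unless it misses, the search in (d) returns a point $c+ra'$ with $|a'-a|\le4D$, and $a'$ is within $tD^{-21}$ of a zero. That zero has modulus less than $D^3$, so it is one of the $\alpha_l$. The new state is valid. Its weight has not increased, because $|a'|+tD^6\le D^6$.

By (3.9) and (3.10), the $\alpha_l$ farthest from $a'$ is at a distance between $t/(16D^2)$ and $3tD$. It therefore lies in the new annulus. ∎

### The starting state

Put $k=\lceil\log_2D\rceil$. For $j=14k,14k-1,\dots,0$, make one trial on
$$P_j(x)=\prod_{z^k=x}f(2^{-j}z),$$
and stop at the first acceptance. The *candidates* are $0$ and, if a point $y$ was returned, the $k$ values of $2^{-j}y^{1/k}$. They have modulus at most $2$. Run $\operatorname{Loc}(\cdot,D^{-14})$ at every candidate. If some point $c$ is returned, start from $(c,D^{-7})$.

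**Lemma 3.5.** *This procedure uses $O(\log^2d)$ evaluations of $|f|$ and produces a valid state with probability at least $3/4-1/D$.*

*Proof.* The polynomial factor of $P_j$ has zeros $(2^j\zeta)^k$, $\zeta\in Z$. Its exponent is holomorphic and bounded by $kd$ on $|x|<4^k$. Since $4^k\ge D^2$, Schwarz's lemma shows that $P_j$ is admissible. Each value of $P_j$ costs $k$ evaluations, which gives the count.

By (3.4), it suffices to show that some candidate is within $D^{-14}$ of $Z$ with probability at least $3/4$. Let $\rho=\operatorname{dist}(0,Z)\le1$. If $\rho\le D^{-14}$, the candidate $0$ works.

Otherwise let $j^*$ be the largest integer with $2^{-j^*}\ge\rho$. With probability at least $3/4$, the first acceptance occurs at some $j\ge j^*$. Then $|y-(2^j\zeta)^k|\le D^{-22}$ for some $\zeta\in Z$, while $|2^j\zeta|^k\ge2^{-k}\ge1/(2D)$. The relative error is at most $2D^{-21}$. Since $|\zeta|\le3$, one value of $2^{-j}y^{1/k}$ is within $D^{-14}$ of $\zeta$. ∎

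**Algorithm 1.** *A uniformly superlinear derivative-free method for $f\in\mathcal F_d$.*

0. Compute a starting state.
1. Search on the function (3.5).
2. If a point is returned, perform a split. Otherwise perform a contraction.
3. If fewer than $16\lceil\log_2d\rceil$ rounds of steps 1–2 have been made since step 0, go to 1. Otherwise go to 0.

Also return to step 0 whenever a point needed for the next state is not returned, or the computed $m$ is not in $\{1,\dots,d\}$.

**Theorem 3.6.** *For every $f\in\mathcal F_d$ and $0<\varepsilon\le e^{-2}$, Algorithm 1 stops almost surely, and its output is always within $\varepsilon$ of a zero of $f$. The expected number of evaluations of $|f|$ is*
$$O\big(\log d\,(\log d+\log\log(1/\varepsilon))\big),$$
*with an absolute implied constant.*

*Proof.* Consider one attempt, from step 0 until termination or the next restart. The radius $r$ never increases, and each round moves $c$ by at most $rD^5\le D^{-2}$. Thus $|c|\le9/4$ throughout. All searches are therefore made on admissible functions, even after a miss. By (3.4), every output is correct. By Lemmas 3.2, 3.4 and 3.5, an attempt costs $O(\log d\,\log(dL))$ evaluations.

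Put $n=8\lceil\log_2d\rceil$. Outside an event of probability at most $1/4+(8n+1)/D$, the start succeeds, no search on (3.5) misses, and the conclusions of Lemmas 3.3 and 3.4 hold in every round. In that case the weights are nonincreasing and lie in $[1,d]$, and no two consecutive rounds are contractions. An attempt lasting $2n$ rounds without output then contains at least $n$ splits.

At each split, the coin selects a state of at most half the previous weight with conditional probability at least $1/2$. This can happen at most $\log_2d\le n/8$ times. By Hoeffding's inequality, so few successes in $n$ tosses have probability at most $e^{-9n/32}<1/4$.

Each attempt therefore produces an output with probability at least $1/3$. The expected number of attempts is at most three. ∎

By Markov's inequality, there are absolute constants $C_1,c_1>0$ such that $N\ge C_1\log^2d$ evaluations give error at most $\exp(-e^{c_1N/\log d})$ with probability at least $1/2$. In this sense the method has an efficiency index of at least $e^{c_1/\log d}$ over the whole class. It also supplies starting points for local iterations.

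**Corollary 3.7.** *Let $p$ be a squarefree integer polynomial of degree $d\ge2$ with coefficients bounded by $2^\tau$, where $d$ and $\tau\ge1$ are known. With $O(\log d\,\log(d\tau))$ expected evaluations one can find $x_0$ whose Newton iterates satisfy $|x_n-\zeta|\le2^{1-2^n}|x_0-\zeta|$ for some zero $\zeta$.*

*Proof.* The zeros have modulus at most $2^{\tau+1}$. Mahler's bound [9] gives their minimum separation $s\ge d^{-(d+2)/2}\|p\|_2^{1-d}$, where $\|p\|_2$ is the Euclidean norm of the coefficients. Smale's $\gamma$-theorem [3, Chapter 8] gives the stated convergence if $|x_0-\zeta|\le(3-\sqrt7)/(2\gamma)$, where
$$\gamma=\max_{j\ge2}\Big|\frac{p^{(j)}(\zeta)}{j!\,p'(\zeta)}\Big|^{1/(j-1)}\le\frac ds .$$
Accuracy $s/(6d)$ is therefore enough. After rescaling to the unit disc, apply Theorem 3.6 with $L=O(d(\tau+\log d))$. ∎

## 4. LOWER BOUNDS AND COMPARISONS

Both lower bounds hold on the smaller class $\mathcal P_d$. They allow the method to receive the full complex value of $p$ at any point of the plane. The first uses the classical bisection adversary on the modulus of the evaluation point.

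**Theorem 4.1.** *If a deterministic method finds a point within $\varepsilon$ of a zero of every $p\in\mathcal P_d$ with at most $n\ge1$ evaluations, then*
$$n\ge\min\{d/4,\ (\log_2(1/\varepsilon)-25)/3\}.$$

*Proof.* Suppose that $4n\le d$ and $\varepsilon<2^{-3n-25}$. Put $\rho=2^{-n-6}$ and start with the interval $[\rho,2\rho]$. If a requested point $x$ has modulus at most the current midpoint, answer $(2\rho)^d$ and keep the upper half of the interval. Otherwise answer $x^d$ and keep the lower half. Treat the points $x_1,\dots,x_n$, and then the output $y$, in this way.

Let $\Gamma$ be the circle about $0$ whose radius is the final midpoint. All these points have distance at least $\gamma=2^{-2n-8}$ from $\Gamma$. The answers are values of the function $F$ that equals $(2\rho)^d$ inside $\Gamma$ and $z^d$ outside.

Put $K=\lfloor d/4\rfloor$ and $\Omega(z)=(z-y)^K\prod_j(z-x_j)$, so that $\deg\Omega\le d/2$. Define the monic polynomial
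$$p(z)=z^d+\frac1{2\pi i}\oint_\Gamma\frac{((2\rho)^d-\zeta^d)(\Omega(\zeta)-\Omega(z))}{\Omega(\zeta)(\zeta-z)}\,d\zeta .$$
Cauchy's formula gives, for $z\notin\Gamma$,
$$|p(z)-F(z)|\le\frac{4\rho\,(2\rho)^d}{\operatorname{dist}(z,\Gamma)}\max_{\zeta\in\Gamma}\Big|\frac{\Omega(z)}{\Omega(\zeta)}\Big|.\tag{4.1}$$
In particular, $p$ agrees with every answer.

Each linear factor of the quotient in (4.1) has modulus at most $1+|z-\zeta|/\gamma$. On $|z|=1$, the right side of (4.1) is thus at most $(2\rho)^d(2/\gamma)^{d/2}=2^{-d/2}$. Rouché's theorem gives $p\in\mathcal P_d$.

Now let $|z-y|\le\varepsilon$ and $R=\max\{|z|,\rho\}$. Then $|F(z)|\ge R^d$ and $\operatorname{dist}(z,\Gamma)\ge\gamma/2$. Using $n\le K$ and $d\le7K$, we obtain
$$\frac{|p(z)-F(z)|}{|F(z)|}\le2^{n+5}\Big(\frac{2\rho}R\Big)^d\Big(\frac{4R}\gamma\Big)^n\Big(\frac\varepsilon\gamma\Big)^K\le(2^{3n+25}\varepsilon)^K<1.$$
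So $p$ has no zero within $\varepsilon$ of $y$, a contradiction. ∎

The next result shows that a product of the kind in Theorem 3.6 is necessary. We compose random polynomials, so that an order-two barrier like that of [4] must be crossed once for each of them. The rules of a method are assumed measurable.

**Theorem 4.2.** *Suppose that a randomized method finds a point within $\varepsilon$ of a zero, with probability at least $1/2$, for each $p\in\mathcal P_d$. Let $W$ be its worst-case expected number of evaluations.*

*(i) If $n,K\ge1$ and $B\ge\max\{2,nK\}$ are integers with $B^n\le d$ and $L\ge4B^32^K$, then $W\ge nK/4$.*

*(ii) For sufficiently large $d$ and $d\le L\le2^d$, we have $W=\Omega(\log d\,\log L/\log\log L)$.*

*Proof.* (i) Put
$$\tau=\frac1{20B^2},\quad\Lambda=6^B,\quad\beta=\frac{\tau^2}{(8\Lambda)^B},\quad\delta_k=\beta^{2^{k-1}},\quad M=\frac3{\delta_K}.$$
Then $\delta_k=\beta\delta_1\cdots\delta_{k-1}$. Also $\log(1/\beta)\le6B^2$, so the hypothesis on $L$ gives $\varepsilon(M\Lambda)^n\le1$.

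Let $q_1,\dots,q_n$ be monic of degree $B$, with independent centred complex Gaussian lower coefficients of variance $\tau^2$. Let $p$ be $(Mq_n)\circ\cdots\circ(Mq_1)$ divided by its leading coefficient, which is not random. For a point $x$, write $x^{(1)}=x$ and $x^{(j+1)}=Mq_j(x^{(j)})$. Call $x$ *near at level $j$* if $|x^{(j)}|\le2$, and *far* otherwise.

Let $E$ be the event that, for every $j$, the moduli of the lower coefficients of $q_j$ sum to at most $1/2$. Markov's inequality gives $\Pr(E)\ge0.9$. On $E$,
$$|q_j(z)|\ge|z|^B/2\quad(|z|\ge1),\qquad|q_j'(z)|\le\Lambda\quad(|z|\le3).$$
Hence, on $E$, far points remain far at all later levels, and every zero $\zeta$ of $p$ satisfies $|\zeta^{(j)}|<1$ for all $j$. In particular $p\in\mathcal P_d$. Since $\varepsilon(M\Lambda)^n\le1$, every correct output is near at level $n+1$.

Truncate the method after $nK-1$ evaluations, and count its output as one more evaluation point. We claim that, on $E$ and outside an event of probability at most $B\tau^2$,
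$$\text{the $k$th near point at level $j$ has }|q_j(x^{(j)})|\ge\delta_k\qquad(j\le n,\ k\le K).\tag{4.2}$$

Fix $j$, the other polynomials, and the random choices of the method. Each point $x^{(j)}$ is then determined by the earlier values of $q_j$. Let $z$ be the $k$th near point at this level, and let $z_s$ run over the earlier points at this level. Give $z_s$ the label $b_s=\delta_l$ if it is the $l$th near point, and $b_s=1$ if it is far. Inductively, $|q_j(z_s)|\ge b_s$ on $E$ outside the earlier exceptional events.

If $|z-z_s|\le b_s/(2\Lambda)$ for some $s$, the derivative bound gives $|q_j(z)|\ge b_s/2\ge\delta_k$.

Otherwise, condition only on the earlier values. The lower part of $q_j$ is then a fixed polynomial plus an isotropic Gaussian in the space of polynomials of degree less than $B$ that vanish at all $z_s$. This space contains $\prod_s(\,\cdot-z_s)$, whose coefficient norm is at most $\prod_s(1+|z_s|)$. So $q_j(z)$ has conditional standard deviation at least
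$$\tau\prod_s\frac{|z-z_s|}{1+|z_s|}\ge\tau\prod_s\frac{b_s}{8\Lambda}\ge\frac{\delta_k}\tau,$$
where we used $1+|z_s|\le3+|z-z_s|$. The probability that $|q_j(z)|<\delta_k$ in this case is therefore at most $\tau^2$. Summing over the $nK\le B$ pairs $(j,k)$ proves the claim.

Under (4.2), the first $K$ near points at each level are far at the next. There are at most $nK$ points, so none is near at level $n+1$. The truncated method thus succeeds on $E$ with probability at most $B\tau^2<0.1$. If $W<nK/4$, Markov's inequality would make this probability at least $0.9\,(1/2-1/4)$, a contradiction.

(ii) Take $K=\lfloor\frac12\log_2L\rfloor$. If $K^2\le d$, take $B=K^2$ and $n=\lfloor\log d/\log B\rfloor$. Otherwise take $B=K$ and $n=1$. For large $d$ the hypotheses of (i) hold, and in both cases $nK\ge K\log d/(4\log K)$. ∎

Table 1 collects the bounds in the range where all of them apply.

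**Table 1.** Evaluations needed for one zero on $\mathcal P_d$, for large $d$ and $d\le L\le2^d$

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $d/4$ (Theorem 4.1) | $d+1$ (interpolation) |
| Randomized | $\Omega(\log d\,\log L/\log\log L)$ (Theorem 4.2) | $O(\log d\,\log L)$ (Theorem 3.6) |

## 5. CONCLUDING REMARKS

On the class $\mathcal F_d$, global convergence and superlinear convergence can be combined uniformly, using only values of $|f|$. The expected cost is doubly logarithmic in $1/\varepsilon$ and polylogarithmic in $d$. A deterministic method with fewer than $d/4$ evaluations can guarantee only linear convergence on this class, whatever its local order.

The constants in Algorithm 1 are large. We have not implemented it or analysed rounding errors. A factor $\log\log L$ remains between the randomized bounds in Table 1, and we do not know whether the term $\log^2d$ can be removed when $L$ is much smaller than $d$.
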